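# Shifted smoothing for uniquely solvable absolute value equations associated with a second-order cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Saheya, Chang and Chen proved that, if $\sigma_{\min}(A)>\sigma_{\max}(B)$, every smoothing function of $|t|$ with slope in $[-1,1]$ gives nonsingular Newton matrices for the equation $Ax+B|x|=b$ associated with a second-order cone. For a single cone, we replace their hypothesis by unique solvability for all $b$. We do so by shifting $A$ and $B$ by a common matrix and, in a borderline case, adding a regularization term. Unless the solution has a closed formula, it is recovered from a shifted equation whose Newton matrices are nonsingular for all these smoothing functions. The smoothing Newton algorithm then converges globally for each of them, and quadratically for the six functions of Nguyen et al. Without the shift, nonsingularity can fail for five of the six. For nonsingular $A-B$, we also determine exactly when some shift gives nonsingular Newton matrices. Finally, under unique solvability and after preprocessing $(A,B)$, bisection and Newton steps along one smoothing path reach forward or backward error $\varepsilon$ with at most $10+2\log_2\ln(\kappa^5/\varepsilon)$ matrix factorizations, where $\kappa$ depends only on $A$ and $B$.

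**Keywords:** Second-order cone; Absolute value equations; Smoothing Newton algorithm

## 1. Introduction

The paper [10] gives a unified treatment of smoothing functions for the absolute value equation associated with second-order cone (SOCAVE),
$$Ax+B|x|=b, \tag{1}$$
where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. Its main result, [10, Theorem 2.1], states that the smoothed system has a nonsingular Jacobian whenever $|\partial_t\phi|\le1$ and
$$\sigma_{\min}(A)>\sigma_{\max}(B). \tag{2}$$
Global convergence is then obtained for six functions $\phi$. Quadratic convergence is stated under a further assumption on the generalized Jacobian. Since (2) is far from necessary for unique solvability, two questions arise. (i) Can all these smoothing functions be used on every uniquely solvable SOCAVE? (ii) How many Newton steps does such an equation need? We address both for a single cone, the setting in which the theorems of [10] are stated. We make no claim about products of cones.

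We first review earlier work. For the componentwise absolute value, unique solvability for all $b$ is equivalent to nonsingularity of $A+BD$ for all diagonal $D$ with entries in $[-1,1]$; see [6,15]. Chen, Yu, Han and Ma [1] used this fact to analyze a smoothing Newton method under unique solvability alone. The corresponding statement for the smoothing matrices of a second-order cone is false, as Example 4.1 shows.

The SOCAVE has been treated by generalized Newton, smoothing Newton and Levenberg–Marquardt methods [5,7,8]. For the equivalent complementarity problems, smoothing theory is available under monotonicity [4] and, for particular smoothing functions, under uniform nonsingularity [2]. Dai, Diao, Liu and Zhang [3] recently proved an $O(\sqrt\nu\ln(1/\varepsilon))$ bound for a smoothing Newton method for symmetric cone programs of rank $\nu$.

The closest work is that of Yang and Yuan [16], who characterized unique solvability over one second-order cone, and of Zhang and Yang [18], who built a bisection–Newton method on that characterization. Proposition 2.2 below is a reformulation of the Yang–Yuan theorem. The eigenvalue $\tau$, the sorting of right-hand sides by a linear functional, and the curve $(M-sJ)^{-1}c$ used below also come from these papers. We include proofs of the facts we need.

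Our contributions are as follows.

- For nonsingular $A-B$, one inequality on the boundary of the cone is necessary and sufficient for a shifted, regularized system to have nonsingular Jacobians for all smoothing functions with $|\partial_t\phi|\le 1$ (Theorem 2.1). This inequality follows from unique solvability. It also follows from any condition that makes the unshifted Jacobians nonsingular for even one such function.
- Under unique solvability, the convergence theorems of [10] hold for the shifted system, apart from cases solved in closed form. No assumption on generalized Jacobians is needed, and global convergence holds for the whole class of functions (Theorems 3.1 and 3.2, Corollary 3.1).
- Under the same hypothesis and after preprocessing, a method that moves along the smoothing path has an iteration bound with absolute constants. The bound is doubly logarithmic in both the accuracy and the condition number (Theorem 3.3).

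The shift is modeled on the use of Finsler's lemma for trust region problems [9] and for flows that preserve the cone [14]. Ye [17] combined geometric bisection with Newton's method for the trust region problem. General polynomial root finding is also doubly logarithmic in the accuracy, with a count that depends on the degree [13].

We end this section with notation. Let $n\ge2$ and
$$\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\},\qquad J=\operatorname{diag}(1,-I),\qquad [x,y]=x^TJy.$$
Then $J\mathcal K=\mathcal K$. Every $x$ has a spectral decomposition $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, where
$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\bigl(1,(-1)^ix_2/\|x_2\|\bigr),$$
with any unit vector in place of $x_2/\|x_2\|$ if $x_2=0$. The absolute value is $|x|=|\lambda_1|u^{(1)}+|\lambda_2|u^{(2)}$.

Let $x_\pm$ be the projection of $\pm x$ onto $\mathcal K$. Then $x=x_+-x_-$ and $|x|=x_++x_-$. The map $x\mapsto(x_+,x_-)$ is a bijection onto the *complementary pairs*, that is, the pairs $(u,v)\in\mathcal K\times\mathcal K$ with $u^Tv=0$. For nonzero $u,v\in\mathcal K$,
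$$u^Tv=0\iff u\in\operatorname{bd}\mathcal K\ \text{ and }\ v=sJu\ \text{ for some }s>0. \tag{3}$$
A matrix, symmetric or not, is called positive (semi)definite if its quadratic form is.

## 2. Unified smoothing functions for the shifted SOCAVE

We work with the full class of functions in [10, Theorem 2.1].

**Definition 2.1.** A continuously differentiable function $\phi:\mathbb R_{++}\times\mathbb R\to\mathbb R$ is *admissible* if $|\partial_t\phi|\le1$ and $\lim_{\mu\downarrow0}\phi(\mu,t)=|t|$ for every $t$.

Put $\Phi(\mu,x)=\phi(\mu,\lambda_1)u^{(1)}+\phi(\mu,\lambda_2)u^{(2)}$. By [10, Proposition 2.1], $\Phi$ is continuously differentiable and $D=\partial_x\Phi$ is symmetric. If $x_2=0$, then $D=\partial_t\phi(\mu,x_1)I$. Otherwise $D$ has the eigenvalues
$$d_i=\partial_t\phi(\mu,\lambda_i)\ \text{ on }u^{(i)},\qquad d_0=\frac{\phi(\mu,\lambda_2)-\phi(\mu,\lambda_1)}{\lambda_2-\lambda_1}\ \text{ on }\{u^{(1)},u^{(2)}\}^\perp. \tag{4}$$
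Thus $\|D\|\le1$. The maps $\Phi(\mu,\cdot)$ are therefore nonexpansive, and they converge to $|\cdot|$ uniformly on compact sets. With $|t|$ in place of $\phi$, formula (4) gives the derivative of $|x|$ wherever $\lambda_1<0<\lambda_2$.

When $A-B$ is nonsingular, we write
$$M=(A-B)^{-1}(A+B),\qquad c=(A-B)^{-1}b.$$
For $\gamma\in\mathbb R$, the *shifted equation* is
$$A_\gamma y+B_\gamma|y|=b,\qquad A_\gamma=A-\tfrac\gamma2(A-B)J,\quad B_\gamma=B-\tfrac\gamma2(A-B)J. \tag{5}$$
After multiplication by $(A-B)^{-1}$, it reads
$$(M-\gamma J)y_+-y_-=c. \tag{6}$$
With a regularization weight $\eta\ge0$, in the spirit of [11], we define
$$H(\mu,y)=\begin{bmatrix}\mu\\(1+\eta\mu)A_\gamma y+B_\gamma\Phi(\mu,y)-b\end{bmatrix}. \tag{7}$$
For $\gamma=\eta=0$, this is the system of [10]. We use two conditions on $(A,B)$.

**(C1)** $A-B$ is nonsingular, and $a^TMa\ge0$ for all $a\in\operatorname{bd}\mathcal K$.

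**(C2)** Every eigenvector of $JM$ that lies in $\mathcal K$ is interior to $\mathcal K$ and has a positive eigenvalue.

Two lemmas prepare the comparison of (1) and (5). The first is the semidefinite form of Finsler's lemma; see [9].

**Lemma 2.1.** *Let $S_1,S_2$ be symmetric, with $S_2$ indefinite. If $x^TS_1x\ge0$ whenever $x^TS_2x=0$, then $S_1-\gamma S_2$ is positive semidefinite for some $\gamma\in\mathbb R$.*

Hence (C1) provides a number $\gamma$ such that
$$M-\gamma J\ \text{ is positive semidefinite.} \tag{8}$$
One may take any maximizer of the concave function $\gamma\mapsto\lambda_{\min}(M+M^T-2\gamma J)$.

**Lemma 2.2.** *Assume (C1), (C2) and (8).*

(a) *There are unique $\tau>0$ and $p,\ell\in\operatorname{int}\mathcal K$ with*
$$Mp=\tau Jp,\qquad M^T\ell=\tau J\ell,\qquad [p,p]=[\ell,\ell]=1.$$
*Moreover, $\gamma\le\tau$.*

(b) *The matrix $N=\tau I-JM$ has kernel $\mathbb Rp$ and range $\mathcal S=\{x:[\ell,x]=0\}$, and $\mathbb R^n=\mathbb Rp\oplus\mathcal S$. On $\mathcal S$, the form $-[\cdot,\cdot]$ is an inner product whose norm satisfies $\|x\|_*\le\|x\|\le\|\ell\|\,\|x\|_*$.*

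(c) *We have $[x,Nx]\le(\tau-\gamma)[x,x]$ for all $x$, and $N+rI$ is nonsingular for all $r>0$.*

**Proof.** (a) Let $\Pi$ be the projection onto the ball $\Omega=\{x\in\mathcal K:x_1=1\}$. For $x\in\Omega$, the vector $w(x)=JMx-(JMx)_1x$ has first component zero. By Brouwer's theorem, $x\mapsto\Pi(x+w(x))$ has a fixed point $p$. If $w(p)\ne0$, then $\|p_2\|=1$ and $w(p)=\nu(0,p_2)$ with $\nu>0$. This gives $-\nu=[p,w(p)]=p^TMp$, contrary to (C1). So $p$ is an eigenvector of $JM$. By (C2), it is interior and its eigenvalue $\tau$ is positive. Evaluating (8) at $p$ gives $\gamma\le\tau$.

The fixed point argument applied to $M^T$ gives a nonzero $\ell\in\mathcal K$ with $M^T\ell=\tau'J\ell$. Since $\tau[\ell,p]=\ell^TMp=\tau'[\ell,p]$ and $[\ell,p]>0$, we get $\tau'=\tau$. The same computation shows that $\tau$ is unique.

If $\ell\in\operatorname{bd}\mathcal K$, then $\ell^T(M-\gamma J)\ell=0$. By (8), $(M+M^T-2\gamma J)\ell=0$, so $M\ell=(2\gamma-\tau)J\ell$. This contradicts (C2), and hence $\ell$ is interior.

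A subspace of dimension at least two that contains $p$ also contains a nonzero boundary point of $\mathcal K$. By (C2), $M-\tau J$ therefore has rank $n-1$. So $p$ and $\ell$ are unique after normalization.

(b) The kernel was just determined. The range and the direct sum follow from $[\ell,Nx]=0$ and $[\ell,p]>0$. For $x\in\mathcal S$ we have $\ell_1|x_1|\le\|\ell_2\|\|x_2\|$. Thus, for $x\ne0$,
$$1\ge\frac{-[x,x]}{\|x\|^2}\ge\frac{\ell_1^2-\|\ell_2\|^2}{\ell_1^2+\|\ell_2\|^2}=\frac1{\|\ell\|^2}.$$

(c) The inequality restates (8). If $Nx=-rx$ with $x\ne0$ and $r>0$, then $x\in\mathcal S$, so $[x,x]<0$. Hence $[x,Nx]>0\ge(\tau-\gamma)[x,x]$, a contradiction. □

**Proposition 2.1.** *Assume (C1), (C2) and (8). If $\ell^Tc\le0$, then (1) has exactly one solution $x^*$, described as follows.*

(a) *If $\ell^Tc=0$, then $x^*=u-\tau Ju$, where $u$ is the only point of $\operatorname{bd}\mathcal K$ on the line $(M-\tau J)u=c$.*

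(b) *If $\ell^Tc<0$, then (5) has exactly one solution $y^*$, and*
$$x^*=y^*-\gamma Jy^*_+.$$
*If also $c\in-\mathcal K$, then $x^*=y^*=c$. Otherwise $y^*=a-(s-\gamma)Ja$ for some nonzero $a\in\operatorname{bd}\mathcal K$ and some $s>\tau$.*

**Proof.** Let $\zeta\in\{0,\gamma\}$, so that $\zeta\le\tau$. By (6), the solutions of the equation with shift $\zeta$ correspond to the complementary pairs with $(M-\zeta J)u-v=c$. Each such pair satisfies
$$\ell^Tc=(\tau-\zeta)[\ell,u]-\ell^Tv. \tag{9}$$
Here $[\ell,u]>0$ unless $u=0$, and $\ell^Tv>0$ unless $v=0$.

(a) Take $\zeta=0$. By (3) and (9), the solutions are exactly the pairs $(u,\tau Ju)$ with $u\in\operatorname{bd}\mathcal K$ and $(M-\tau J)u=c$. The matrix $M-\tau J$ has range $\ell^\perp$ and kernel $\mathbb Rp$. A line parallel to the interior vector $p$ meets $\operatorname{bd}\mathcal K$ exactly once.

(b) Now (9) forces $v\ne0$. By (3) and (9), the solutions are $(0,-c)$, if $c\in-\mathcal K$, together with the pairs $(a,(s-\zeta)Ja)$ for which
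$$0\ne a\in\operatorname{bd}\mathcal K,\qquad s>\tau,\qquad (M-sJ)a=c. \tag{10}$$
These conditions do not involve $\zeta$. Therefore $y\mapsto y-\gamma Jy_+$ maps the solutions of (5) bijectively onto those of (1).

For uniqueness, let $(u,v)$ and $(u',v')$ be different solutions with $\zeta=\gamma$. Then $u\ne u'$, and we may assume $u\ne0$. By (8),
$$0\le(u-u')^T(v-v')=-u^Tv'-v^Tu',$$
so $u^Tv'=v^Tu'=0$. By (3), $u$ is a boundary point, $v$ and $v'$ are multiples of $Ju$, and $u'$ is a multiple of $u$. The identity $(M-\gamma J)(u-u')=v-v'$ then makes $u$ an eigenvector of $JM$, contrary to (C2).

For existence, we may assume $c\notin-\mathcal K$. Put $f=-Jc\notin\mathcal K$ and, for $r>0$,
$$g=r(N+rI)^{-1}f=r\bigl(M-(\tau+r)J\bigr)^{-1}c. \tag{11}$$
Write $f=\alpha p+f_0$ with $f_0\in\mathcal S$. Then $\alpha=-\ell^Tc/[\ell,p]>0$. Since $N$ is invertible on $\mathcal S$, we have $g\to\alpha p\in\operatorname{int}\mathcal K$ as $r\downarrow0$. On the other hand, $g\to f\notin\mathcal K$ as $r\to\infty$. So $g\in\operatorname{bd}\mathcal K$ for some $r$, and then $a=g/r$ and $s=\tau+r$ satisfy (10). □

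The substitution $x\mapsto-x$ turns the data $(A,B,b)$ into $(A,-B,-b)$. Under unique solvability, this covers the remaining right-hand sides.

**Proposition 2.2** (cf. [16]). *Equation (1) has exactly one solution for every $b$ if and only if both $(A,B)$ and $(A,-B)$ satisfy (C1) and (C2). In that case, for every $b$, at least one of $(A,B,b)$ and $(A,-B,-b)$ satisfies $\ell^Tc\le0$.*

**Proof.** Assume unique solvability. By symmetry, it is enough to treat $(A,B)$. The left side of (1) equals $(A-B)x$ on $-\mathcal K$, so $A-B$ is nonsingular. The map $(u,v)\mapsto Mu-v$ is then injective on complementary pairs. This excludes each of the following cases.

- Suppose $a^TMa<0$ for some $a\in\operatorname{bd}\mathcal K$. For small $\epsilon>0$, the vector $v=Ja-\epsilon Ma$ has $v_1>0$ and $[v,v]=-2\epsilon a^TMa+O(\epsilon^2)>0$. Then $(\epsilon a,Ja)$ and $(0,v)$ are complementary pairs with the same image.
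- Suppose $Ma=\nu Ja$ with $0\ne a\in\operatorname{bd}\mathcal K$. The pairs $(\alpha a,\beta Ja)$ with $\alpha,\beta>0$ have images $(\alpha\nu-\beta)Ja$, which are not all distinct.
- Suppose $Ma=\nu Ja$ with $0\ne a\in\mathcal K$ and $\nu\le0$. Then $(a,0)$ and $(0,-\nu Ja)$ have the same image.

Hence (C1) and (C2) hold.

Conversely, let both pairs satisfy the conditions. Passing to $(A,-B,-b)$ replaces $M,\tau,\ell,c$ by $M^{-1},1/\tau,J\ell,-M^{-1}c$. It therefore replaces $\ell^Tc$ by $-\ell^Tc/\tau$, and Proposition 2.1 applies to one of the two triples. □

We now state the main theorem.

**Theorem 2.1.** *Let $A-B$ be nonsingular and let $H$ be given by (7). The following are equivalent.*

(a) *Condition (C1) holds.*

(b) *For some $\gamma$, the matrix $A_\gamma$ is nonsingular and $q:=\|A_\gamma^{-1}B_\gamma\|\le1$.*

(c) *For some $\gamma$, the Jacobian $H'$ is nonsingular on $\mathbb R_{++}\times\mathbb R^n$ for every admissible $\phi$ and every $\eta>0$.*

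(d) *For some $\gamma$, some $\eta\ge0$ and some admissible $\phi$, the Jacobian $H'$ is nonsingular on $\mathbb R_{++}\times\mathbb R^n$.*

*Every $\gamma$ satisfying (8) works in (b) and (c). If $M-\gamma J$ is positive definite, then $q<1$ and (c) also holds with $\eta=0$. Such a $\gamma$ exists when the inequality in (C1) is strict for $a\ne0$. All four statements hold if (1) is uniquely solvable for every $b$.*

**Proof.** (a)⇒(b). Take $\gamma$ as in (8) and put $L=M-\gamma J$. Then
$$2A_\gamma=(A-B)(L+I),\qquad 2B_\gamma=(A-B)(L-I).$$
So $A_\gamma$ is nonsingular and $C:=A_\gamma^{-1}B_\gamma=(L-I)(L+I)^{-1}$. The identity
$$\|(L+I)w\|^2-\|(L-I)w\|^2=4w^TLw$$
gives $q\le1$, with strict inequality if $L$ is positive definite. If (C1) is strict, then $M-\epsilon I$ satisfies the same boundary inequality for small $\epsilon>0$. Lemma 2.1 then gives a positive definite $L$.

(b)⇒(c). The matrix $H'$ is block triangular with diagonal blocks $1$ and $A_\gamma((1+\eta\mu)I+CD)$. Since $\|D\|\le1$,
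$$\|((1+\eta\mu)I+CD)w\|\ge(1+\eta\mu-q)\|w\|.$$
The factor on the right is positive if $\eta>0$ or $q<1$.

(c)⇒(d) is immediate.

(d)⇒(a). Suppose $a^TMa<0$ for a unit vector $a\in\operatorname{bd}\mathcal K$. With $L=M-\gamma J$, the left side of (6) is $F(y)=y+(L-I)y_+$. On $-\operatorname{int}\mathcal K$, we have $F'=I$. The map $F$ is also smooth near $y=\epsilon a-Ja$ for $\epsilon>0$. By (4), the derivative of $y_+$ at this point tends to $aa^T$ as $\epsilon\downarrow0$. Hence
$$\det F'(\epsilon a-Ja)\to\det\bigl(I+(L-I)aa^T\bigr)=a^TLa=a^TMa<0.$$
So there are two small balls on which $F$ has Brouwer degree $+1$ and $-1$, respectively, over the images of their centers.

The maps $F_\mu(y)=(A-B)^{-1}((1+\eta\mu)A_\gamma y+B_\gamma\Phi(\mu,y))$ converge to $F$ uniformly on these balls. They therefore have the same two degrees for small $\mu$. But (d) says that $\det F_\mu'$ has constant sign on $\mathbb R^n$, a contradiction.

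The last assertion follows from Proposition 2.2. □

This contains [10, Theorem 2.1]. Indeed, (2) makes $A-B$ nonsingular. For $u\ne0$ and $v=Mu$, we have $A(u-v)=-B(u+v)$, so (2) gives $\|u-v\|<\|u+v\|$. Thus $M$ is positive definite, and we may take $\gamma=\eta=0$.

We next recall the six functions of [10]. The functions $\phi_1,\phi_2,\phi_3,\phi_5,\phi_6$ are convolutions $\phi(\mu,t)=\int|t-\mu\xi|\,\omega(\xi)\,d\xi$ with the respective densities
$$\frac{e^{-\xi}}{(1+e^{-\xi})^2},\qquad \mathbf 1_{[-1/2,1/2]}(\xi),\qquad \frac2{(\xi^2+4)^{3/2}},\qquad \tfrac34(1-\xi^2)_+,\qquad \frac{e^{-\xi^2/2}}{\sqrt{2\pi}}.$$
In particular, $\phi_3=\sqrt{t^2+4\mu^2}$. The remaining function is $\phi_4(\mu,t)=\phi_2(2\mu,t)-\mu/2$.

For quadratic convergence, we require constants $m_\pm$ such that, as $\mu\downarrow0$,
$$\nabla\phi(\mu,t)=(m_\pm,\pm1)+O(\mu)\quad\text{uniformly for }\pm t\text{ in compact subsets of }(0,\infty). \tag{12}$$
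A convolution has $\nabla\phi=\int(-\xi,1)\operatorname{sgn}(t-\mu\xi)\,\omega(\xi)\,d\xi$. It therefore satisfies (12) whenever $\omega(\xi)=O(|\xi|^{-3})$ at infinity. Hence all six functions satisfy (12).

## 3. Smoothing Newton method

We apply the algorithm of [10], which follows the framework of [12], to the system (7). Throughout this section, $\gamma$ satisfies (8) and $\eta>0$. The choice $\eta=0$ is also allowed when $q<1$.

**Algorithm 3.1.**

**Step 0.** Take $\delta,\sigma\in(0,1)$, a point $z^0=(\mu_0,y^0)$ with $\mu_0>0$, and $\beta>1$ with $\min\{1,\|H(z^0)\|\}^2\le\beta\mu_0$. Put $k=0$.

**Step 1.** With $\nu_k=\min\{1,\|H(z^k)\|\}$, solve $H(z^k)+H'(z^k)\Delta z^k=(\nu_k^2/\beta,0)$.

**Step 2.** Find the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha_k\Delta z^k)\|\le\bigl[1-\sigma(1-1/\beta)\alpha_k\bigr]\|H(z^k)\|.$$

**Step 3.** Put $z^{k+1}=z^k+\alpha_k\Delta z^k$, increase $k$, and return to Step 1.

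**Theorem 3.1.** *Assume (C1), (C2) and $\ell^Tc<0$. For every admissible $\phi$ and every starting point, Algorithm 3.1 is well defined and $z^k=(\mu_k,y^k)\to z^*:=(0,y^*)$. Consequently, $y^k-\gamma Jy^k_+\to x^*$.*

**Proof.** Suppose $\mu_k>0$ and $\nu_k^2\le\beta\mu_k$. Step 1 is solvable by Theorem 2.1. For $\alpha\in[0,1]$,
$$\mu_k+\alpha\Delta\mu_k=(1-\alpha)\mu_k+\alpha\nu_k^2/\beta\in[\nu_k^2/\beta,\mu_k].$$
Since $\nu_k^2\le\|H(z^k)\|$, we also have
$$\|H(z^k+\alpha\Delta z^k)\|\le\bigl[1-(1-1/\beta)\alpha\bigr]\|H(z^k)\|+o(\alpha). \tag{13}$$
So Step 2 terminates and $\nu_{k+1}\le\nu_k$. By induction, the algorithm is well defined and $\nu_k^2/\beta\le\mu_k\le\mu_0$ for all $k$.

Suppose the decreasing sequence $\|H(z^k)\|$ has a positive limit. Then $\mu_k$ stays in a compact subset of $\mathbb R_{++}$. Nonexpansiveness gives
$$\|(1+\eta\mu)y+C\Phi(\mu,y)\|\ge(1+\eta\mu-q)\|y\|-\|\Phi(\mu,0)\|,$$
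so $\{y^k\}$ is bounded. By Theorem 2.1 and continuity, $\{\Delta z^k\}$ is bounded too. All trial points thus lie in a compact subset of $\mathbb R_{++}\times\mathbb R^n$, and the remainder in (13) is uniform in $k$. Hence $\inf_k\alpha_k>0$, which forces $\|H(z^k)\|\to0$. This contradiction proves that $H(z^k)\to0$, and in particular $\mu_k\to0$.

Now put
$$G_k(y)=y+\frac{C\Phi(\mu_k,y)-A_\gamma^{-1}b}{1+\eta\mu_k}.$$
We have $G_k(y^k)\to0$. Also, $G_k$ converges uniformly on compact sets to $G(y)=y+C|y|-A_\gamma^{-1}b$, whose only zero is $y^*$. Since $G_k-I$ is nonexpansive,
$$\|G_k(y)-G_k(y')\|^2\le2\bigl(G_k(y)-G_k(y')\bigr)^T(y-y'). \tag{14}$$

Suppose $\|y^k-y^*\|>\epsilon>0$ along a subsequence. Let $w^k$ be the point at distance $\epsilon$ from $y^*$ on the segment from $y^*$ to $y^k$. Applying (14) to $(w^k,y^*)$ and to $(y^k,w^k)$ yields
$$\|G_k(w^k)-G_k(y^*)\|^2\le2\bigl(G_k(y^k)-G_k(y^*)\bigr)^T(w^k-y^*)\to0.$$
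An accumulation point of $\{w^k\}$ is then a second zero of $G$, which is impossible. So $y^k\to y^*$, and Proposition 2.1 finishes the proof. □

**Theorem 3.2.** *In the setting of Theorem 3.1, let $c\notin-\mathcal K$ and let $\phi$ satisfy (12). Then $\alpha_k=1$ for large $k$, and $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.*

**Proof.** By Proposition 2.1(b), $y^*=a-(s-\gamma)Ja$ with $s>\gamma$. Hence $\lambda_1(y^*)<0<\lambda_2(y^*)$, and the spectral values and vectors are smooth near $y^*$. Let $D^*$ be the derivative of $|\cdot|$ at $y^*$. By (4), $D^*a=a$ and $D^*Ja=-Ja$, while the other eigenvalues of $D^*$ lie in $(-1,1)$.

We claim that $A_\gamma+B_\gamma D^*$ is nonsingular. A vector $w$ in its kernel satisfies $\|w\|=\|CD^*w\|\le\|D^*w\|$. So $w=\xi_1a-\xi_2Ja$ for some scalars $\xi_1,\xi_2$, and the kernel equation becomes $\xi_1(M-\gamma J)a=\xi_2Ja$. Condition (C2) gives $\xi_1=0$, and then $\xi_2=0$.

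Integrating (12) in $\mu$ gives $\phi(\mu,t)=|t|+O(\mu)$ near the two spectral values. Together with (4) and (12), this shows that
$$H'(z)=V+O(\|z-z^*\|)\qquad(z\to z^*,\ \mu>0),$$
where $V$ is a fixed block triangular matrix with diagonal blocks $1$ and $A_\gamma+B_\gamma D^*$. Integration along the segment from $z^*$ gives $H(z)=V(z-z^*)+O(\|z-z^*\|^2)$.

Since $V$ is nonsingular, $\|H(z)\|$ is comparable to $\|z-z^*\|$ near $z^*$. Step 1 now yields
$$z^k+\Delta z^k-z^*=O(\|z^k-z^*\|^2),\qquad \|H(z^k+\Delta z^k)\|=O(\|H(z^k)\|^2).$$
Thus the unit step is eventually accepted, and the convergence is quadratic. □

We turn to question (ii). Assume (C1), (C2), $\ell^Tc<0$ and $c\notin-\mathcal K$. For $t\in\mathbb R$, define
$$r=\|N\|e^t,\qquad s=\tau+r,\qquad u(t)=(M-sJ)^{-1}c,\qquad x(t)=u-sJu,\qquad h(t)=-[g,g],$$
where $g=ru$ is the vector in (11).

This curve is the smoothing path of $\phi_3$. Indeed, if $u\in\operatorname{int}\mathcal K$ and $\mu^2=s[u,u]$, then comparing spectral values gives $\Phi_3(\mu,x(t))=u+sJu$. Hence $Ax(t)+B\Phi_3(\mu,x(t))=b$, and solving $h(t)=0$ drives $\mu$ to zero.

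Since $[\ell,g]=-\ell^Tc>0$, the zeros of $h$ correspond exactly to the solutions of (10). So $h$ has a single zero $t^*$, and $x(t^*)=x^*$. The next lemma shows that its region of quadratic convergence has a size independent of all the data.

**Lemma 3.1.** *Under these assumptions, put $R=r(N+rI)^{-1}$ and $T=I-R$.*

(a) *$\|Ty\|_*\le\|y\|_*$ for all $y\in\mathcal S$.*

(b) *$|h''|\le15(|h|+|h'|)$ on $\mathbb R$.*

(c) *The value $h(t)$ has the sign of $t-t^*$. If $|t-t^*|\le1/100$, then*
$$\Bigl|t-\frac{h(t)}{h'(t)}-t^*\Bigr|\le11|t-t^*|^2.$$

**Proof.** We have $NR=rT$, so $T$ maps into $\mathcal S$. Put $\theta=\tau-\gamma\ge0$ and $\rho=\theta/(r+2\theta)\in[0,1/2)$. Lemma 2.2(c), applied to $x=Ry=y-Ty$, rearranges to
$$W(y):=\rho[y,y]-[y,Ty]\ \ge\ (1-\rho)\|Ty\|_*^2\qquad(y\in\mathbb R^n). \tag{15}$$

(a) For $y\in\mathcal S$, the Cauchy–Schwarz inequality gives $W(y)\le\|y\|_*\|Ty\|_*-\rho\|y\|_*^2$. Hence
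$$\bigl(\|Ty\|_*-\|y\|_*\bigr)\bigl((1-\rho)\|Ty\|_*-\rho\|y\|_*\bigr)\le0.$$
Since $\rho<1/2$, this proves (a). It also follows that $W(y)\le\|y\|_*^2$ on $\mathcal S$.

(b) Differentiation in $t$ gives $R'=TR$. Thus $g'=Tg\in\mathcal S$ and $g''=2Tg'-g'$, so
$$h'=-2[g,g'],\qquad h''=2\|g'\|_*^2-4[g,Tg']-h'.$$
Let $E=|h|+|h'|$. Then $W(g)=h'/2-\rho h\le E/2$. By (15), $\|g'\|_*^2\le E$, and hence $W(g')\le E$. Next,
$$0\le W(g\pm g')=W(g)+W(g')\pm\bigl(\|g'\|_*^2-\rho h'-[g,Tg']\bigr).$$
It follows that $|[g,Tg']|\le3E$. Therefore $|h''|\le2E+12E+E$.

(c) By (b) and Gronwall's inequality, $E(t)\le e^{16|t-t^*|}|h'(t^*)|$. Since $h\not\equiv0$, we get $h'(t^*)\ne0$. At $t^*$ we also have $h'=2W(g)\ge0$. So the only zero of $h$ has positive slope, which proves the sign statement.

For $|t-t^*|\le1/100$, the same estimate gives $|h''(t)|\le18h'(t^*)$, and hence $h'(t)\ge0.82\,h'(t^*)$. Taylor's formula gives the Newton estimate, because $18/1.64<11$. □

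Define the condition number
$$\kappa=2\|p\|\,\|\ell\|\,\|N\|\,\|N^\dagger\|,$$
where $N^\dagger$ is the Moore–Penrose inverse. Since $\|p\|,\|\ell\|\ge1$, we have $\kappa\ge2$. The quantities $M,\tau,p,\ell,\|N\|,\kappa$ depend only on $(A,B)$. Their computation is the preprocessing, and it is not counted below. Arithmetic is exact.

**Theorem 3.3.** *Assume (C1), (C2) and $\ell^Tc\le0$, and let $0<\varepsilon<1$. After preprocessing, at most*
$$10+2\log_2\ln(\kappa^5/\varepsilon)$$
*factorizations of matrices $M-sJ$, each used for at most two solves, produce a point $x$ with one of the following properties:*

(a) *$\|x-x^*\|\le\varepsilon\|x^*\|$;*

(b) *$Ax+B|x|=(A-B)c'$ for some $c'$ with $\|c'-c\|\le\varepsilon\|c\|$.*

**Proof.** If $c$ is within distance $\varepsilon\|c\|$ of $-\mathcal K$ or of $\ell^\perp$, let $c'$ be its projection onto that set. The closed formulas of Proposition 2.1 then give (b). So assume that both distances exceed $\varepsilon\|c\|$, and put $\Lambda=\ln(\kappa^5/\varepsilon)$. We first show that $|t^*|\le\Lambda$.

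The reverse Cauchy–Schwarz inequality gives $[\ell,p]\ge1$. Hence the component $y_0\in\mathcal S$ of any $y\in\mathbb Rp\oplus\mathcal S$ satisfies $\|y_0\|\le2\|p\|\|\ell\|\|y\|$. Since $Tp=0$, Lemmas 2.2(b) and 3.1(a) yield
$$\|T\|\le2\|p\|\|\ell\|^2\le\kappa^2/2,\qquad \|R\|\le\kappa^2.$$

At $t=t^*$, the vector $g=Rf$ lies in $\operatorname{bd}\mathcal K$, where $f=-Jc$. Therefore
$$\varepsilon\|f\|<\|f-g\|=\|RNf\|/r\le\kappa^2e^{-t^*}\|f\|,$$
which gives $t^*\le\Lambda$.

For the lower bound, write $f=\alpha p+f_0$ as before. Then $\alpha=|\ell^Tc|/[\ell,p]\ge\varepsilon\|f\|/\|p\|$. The distance from $p$ to $\operatorname{bd}\mathcal K$ is $(p_1-\|p_2\|)/\sqrt2\ge1/(2\|p\|)$. Consequently,
$$\frac{\varepsilon\|f\|}{2\|p\|^2}\le\|g-\alpha p\|=\|Rf_0\|=r\|TN^\dagger f_0\|\le\tfrac12\kappa^3e^{t^*}\|f\|,$$
which gives $t^*\ge-\Lambda$.

Bisect $[-\Lambda,\Lambda]$ according to the sign of $h$. After $\lceil\log_2(100\Lambda)\rceil$ steps, the midpoint $t_0$ is within $1/100$ of $t^*$. By Lemma 3.1(c), the Newton iterates from $t_0$ satisfy $11|t_j-t^*|\le0.11^{2^j}$. Thus $\lceil\log_2\Lambda\rceil$ Newton steps give a point $t$ with $|t-t^*|\le e^{-\Lambda}=\varepsilon/\kappa^5$.

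Finally, $u'=-Ru$ and $(su)'=((r/s)I-R)(su)$, and both coefficient matrices have norm at most $2\kappa^2$. Gronwall's inequality gives
$$\|x(t)-x^*\|\le\bigl(e^{2\kappa^2|t-t^*|}-1\bigr)\bigl(\|x^*_+\|+\|x^*_-\|\bigr)\le\sqrt2\,(e^{\varepsilon/4}-1)\|x^*\|\le\varepsilon\|x^*\|.$$
Evaluating $h$ and $h'$ takes one factorization and two solves, and $x(t)$ takes one more factorization. The total is $\lceil\log_2(100\Lambda)\rceil+\lceil\log_2\Lambda\rceil+1\le10+2\log_2\Lambda$. □

Combining these results with Propositions 2.1 and 2.2 answers the questions of Section 1.

**Corollary 3.1.** *Suppose that (1) is uniquely solvable for every right-hand side. Given $b$, replace $(A,B,b,x)$ by $(A,-B,-b,-x)$ if necessary, so that $\ell^Tc\le0$.*

(a) *If $\ell^Tc=0$ or $c\in-\mathcal K$, the solution is given in closed form by Proposition 2.1.*

(b) *Otherwise, Algorithm 3.1 is well defined and globally convergent for every admissible $\phi$. It converges quadratically if $\phi$ satisfies (12), and in particular for $\phi_1,\dots,\phi_6$.*

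(c) *In all cases, the bound of Theorem 3.3 holds.*

## 4. Examples

The first example shows that the shift cannot be omitted, even under unique solvability.

**Example 4.1.** Let $n=3$ and $\tau=10^{-3}$, and let $U_\vartheta$ be the plane rotation through $\vartheta\in(0,\pi)$. Put
$$M=\tau\operatorname{diag}(1,-U_\vartheta),\qquad A=M+I,\qquad B=M-I.$$
For nonzero $a\in\operatorname{bd}\mathcal K$, we have $a^TMa=\tau a_1^2(1-\cos\vartheta)>0$. The only real eigenvectors of $JM$ are the multiples of $(1,0,0)$, with eigenvalue $\tau$. The same arguments apply to $M^{-1}$. By Proposition 2.2, the equation is uniquely solvable for all $b$. By Theorem 2.1, a shift makes all Jacobians nonsingular with $\eta=0$.

Now consider the unshifted system. In the limit $\vartheta=0$, we have $M=\tau J$. Since $J$ interchanges $u^{(1)}$ and $u^{(2)}$, formula (4) gives
$$\det(A+BD)=\bigl[(1-d_1)(1-d_2)-\tau^2(1+d_1)(1+d_2)\bigr]\bigl[(1-d_0)-\tau(1+d_0)\bigr].$$
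Take $\mu=1$ and $\phi\in\{\phi_1,\phi_2,\phi_4,\phi_5,\phi_6\}$. At $x=0$, we have $D=0$, and the determinant is positive. At $x=(10,10,0)$, the spectral values are $0$ and $20$, and
$$d_1=0,\qquad 1-d_2\le2e^{-20},\qquad 1-d_0=\frac{20-\phi(1,20)+\phi(1,0)}{20}\ge\frac1{80}.$$
The determinant there is negative. Both signs persist for small $\vartheta>0$. So, for each of these five functions, the Jacobian of [10] is singular somewhere between the two points.

The second example shows that our results also reach pairs for which no admissible function gives nonsingular unshifted Jacobians.

**Example 4.2.** Let $A=\operatorname{diag}(4,I)$ and $B=\operatorname{diag}(0,-3I)$. Then $M=\operatorname{diag}(1,-\frac12I)$ satisfies (C1) and (C2), with $\tau=1$ and $\ell=(1,0)$. The matrix $M^{-1}$ violates the inequality in (C1), so unique solvability fails for some $b$.

At $x=(t,0)$, the unshifted Jacobian block is $A+\partial_t\phi(\mu,t)B$, which is singular when $\partial_t\phi=1/3$. For every admissible $\phi$ and all small $\mu$, the mean value theorem gives slopes near $-1$ and near $1$. The slope $1/3$ is therefore attained.

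With $\gamma=3/4$, however, the shifted equation is
$$\tfrac52\,y-\tfrac32\,|y|=b,$$
which satisfies (2). For every $b$ with $b_1<0$, its solution gives the unique solution $x=y-\frac34Jy_+$ of (1).
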